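# Privacy at Many Risks: The Price of Using a Single Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

A privacy-preserving mechanism has a worst-case privacy level, and it has smaller levels that hold up to a quantified risk. The best attainable level is usually studied one risk at a time, with a different mechanism for each risk. A data steward, however, deploys one mechanism. We ask how close it can come to all of these optima at once.

We answer this question, up to factors logarithmic in $k$, for bounded queries with values in $\mathbb R^k$ under Euclidean error. We consider all risks from zero up to an inverse-polynomially small threshold at which the optimal level is below one. Let $R$ be the ratio of the range of the query to the permitted error. For every such query, one mechanism with twice the permitted error is within a factor $O(\sqrt k\,\ln^2(2k)+\ln\ln R)$ of the optimal level at all of these risks. The construction is not computationally efficient in general.

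Both terms are needed, for queries that must be answered on a promised set of datasets. In Gaussian mean estimation from records of two precisions, every accurate mechanism misses either the worst-case optimum or the optimum at risk by a factor $\Omega(\sqrt{k/\ln k})$. A scalar query forces a factor $\Omega(\ln\ln R)$. Consequently, a compensation budget computed from separately optimal levels can be too small by a polynomial factor.

## 1 Introduction

Dandekar, Basu and Bressan (2020) describe a mechanism by two guarantees. It is $\epsilon_0$-differentially private in the worst case, and it satisfies a smaller level $\epsilon$ except with a risk $\gamma$. They call the second guarantee *privacy at risk*, and they price the two together in a compensation budget. Their analysis fine-tunes a given Laplace mechanism. A data steward who is free to choose the mechanism faces an earlier question. Is the mechanism that is best in the worst case also best at risk?

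For additive noise the question hardly arises. If $f+Z_1$ has one guarantee and $f+Z_2$ has another, then $f+Z_1+Z_2$, with independent noises, is a post-processing of each and has both. Optimal mechanisms for general queries need not be additive. Running two of them does not help either, because composition adds their privacy losses.

We compare a mechanism with the *privacy frontier* $\epsilon^*(\delta)$ of the query. This is the least level at which some accurate mechanism is $(\epsilon,\delta)$-differentially private, and that mechanism may change with $\delta$. The comparison runs over $0\le\delta\le\delta_1$, where $\delta_1$ is inverse-polynomially small and $\epsilon^*(\delta_1)<1$. Consider a query into $\mathbb R^k$ whose range is $R$ times the permitted Euclidean error. The textbook exponential mechanism on a net comes within a factor $O(k\ln R)$ of the frontier, at a constant loss in error. We know of no better general bound.

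We determine the right factor. Firstly, we construct for every such query one mechanism that is within
$$O\big(\sqrt k\,\ln^2(2k)+\ln\ln R\big)$$
of the frontier on the whole interval, with twice the error (Theorem 7). We make no assumption on the sensitivity of the query or on the neighbouring relation. The main step takes an arbitrary private mechanism and releases the mean of its output distribution, with noise shaped by the covariance of that distribution.

Secondly, we show that both terms are needed (Corollary 14 and Theorem 15). The term $\sqrt k$ appears in an ordinary statistical problem, in which many records measure a vector with Gaussian noise and a few measure it exactly. The noisy records permit worst-case level $1$. The exact records permit level $O(\sqrt{\ln k/k})$ at a tiny risk. Yet an accurate mechanism whose worst-case level is below a small multiple of $\sqrt{k/\ln k}$ has a constant level at risk. This holds even if the risk is a small constant and is taken over both the noise and the data.

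Lastly, we draw the consequences for compensation budgets (Corollary 16). Up to the factor above, the steward can choose the mechanism before she knows the cost model. In general she cannot avoid a factor of this size.

## 2 Background

We consider a universe of datasets $\mathcal D$ with a symmetric neighbouring relation $x\sim x'$ and graph distance $d$. In the examples, neighbours differ in one record. A mechanism $\mathcal M$ assigns an output distribution $\mathcal M(x)$ to each dataset, measurably whenever the dataset is random. Norms are Euclidean for vectors and spectral for matrices. The letter $C$ denotes absolute constants that may change from line to line.

**Definition 1 [Differential Privacy (Dwork and Roth, 2014).]** $\mathcal M$ is $(\epsilon,\delta)$-differentially private, or $(\epsilon,\delta)$-DP, if $\mathcal M(x)(E)\le e^\epsilon\mathcal M(x')(E)+\delta$ for all events $E$ and all $x\sim x'$. We write $\epsilon$-DP when $\delta=0$.

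We use post-processing and basic adaptive composition freely. The defining inequality extends to expectations of functions with values in $[0,B]$, with $\delta B$ in place of $\delta$. Iterating it along a path of length $r=d(x,x')$ gives
$$\mathcal M(x)(E)\ \ge\ e^{-\epsilon r}\mathcal M(x')(E)-\delta\min\{r,1/\epsilon\}.\tag{1}$$

**Definition 2 [Privacy at Risk.]** The privacy loss of a pair $x\sim x'$ is $L=\ln\frac{d\mathcal M(x)}{d\mathcal M(x')}(y)$, where $y\sim\mathcal M(x)$. The mechanism satisfies $(\epsilon,\gamma)$-privacy at risk if $\mathbb P[|L|>\epsilon]\le\gamma$ for every pair.

It satisfies $(\epsilon,\gamma)$-privacy at risk *under* a data-generation distribution $\mathcal G$ with independent records if the same bound holds for a random pair. In this case $x\sim\mathcal G$, and $x'$ redraws one uniformly chosen record.

The first form accounts for the explicit randomness of the noise. The second, weaker form also accounts for the implicit randomness of the data. Throughout, $\gamma$ is the probability of the bad event. The following conversions are standard; see Kasiviswanathan and Smith (2014).

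**Lemma 3.**

1. $(\epsilon,\gamma)$-privacy at risk implies $(\epsilon,\gamma)$-DP.
2. $(\epsilon,\delta)$-DP implies $(2\epsilon,\,4\delta/\min\{\epsilon,1\})$-privacy at risk.
3. $(\epsilon,\gamma)$-DP gives $\mathrm{TV}(\mathcal M(x),\mathcal M(x'))\le\epsilon+\gamma$ for all $x\sim x'$. Privacy at risk under $\mathcal G$ gives this bound in expectation over the pair.

*Proof.* For the first claim, split an event according to whether $L>\epsilon$. For the second, the probability $p$ of $\{L>2\epsilon\}$ satisfies $p\le e^{-\epsilon}p+\delta$. By symmetry, the same bound holds for $\{L<-2\epsilon\}$ under $\mathcal M(x')$, and hence under $\mathcal M(x)$. For the third, use $\mathcal M(x')(E)\ge e^{-\epsilon}\mathcal M(x)(E)-\delta$ and $\mathrm{TV}=\mathbb E(1-e^{-L})_+$, respectively. ∎

**Definition 4 [Error.]** A numeric query is a function $f:\mathcal D_0\to\mathbb R^k$, where $\mathcal D_0\subseteq\mathcal D$. A mechanism has *error* $\alpha$ if $\mathbb P[\|\mathcal M(x)-f(x)\|\le\alpha]\ge9/10$ for every $x\in\mathcal D_0$.

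The set $\mathcal D_0$ may be all of $\mathcal D$, or it may be a promised set of typical datasets. Differential privacy is always required on all of $\mathcal D$.

Suppose that an $(\epsilon,\delta)$-DP mechanism has error $\alpha$, and let $x,x'\in\mathcal D_0$ be at distance $r$. Applying Equation 1 to the ball of radius $\alpha$ around $f(x')$ shows that
$$\epsilon r\le1\ \text{ and }\ \delta\min\{r,1/\epsilon\}\le1/5\quad\Longrightarrow\quad\|f(x)-f(x')\|\le2\alpha.\tag{2}$$

## 3 The Privacy Frontier: One Mechanism for Many Risks

Fix an error $\alpha>0$ and a query with $\|f\|\le R\alpha$, where $R\ge3$. Put $b=2k\ln R$.

**Definition 5 [Privacy Frontier.]** For $\delta\ge0$, let $\epsilon^*(\delta)$ be the infimum of all $\epsilon$ such that some $(\epsilon,\delta)$-DP mechanism has error $\alpha$.

The frontier is non-increasing in $\delta$. By Lemma 3, it is also a lower bound on the level of every mechanism with error $\alpha$ at risk $\delta$.

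**Definition 6 [Competitive Mechanism.]** A risk $\delta_1>0$ is *admissible* if $\epsilon_1\triangleq\epsilon^*(\delta_1)$ satisfies $\epsilon_1<1$ and $\delta_1\le(\epsilon_1/b)^8$. A mechanism is *$K$-competitive* if it is $(K\epsilon^*(\delta),\delta)$-DP for every $\delta\in[0,\delta_1]$.

The levels $\epsilon^*(\delta)$ for $\delta<\delta_1$, including the worst-case level $\epsilon^*(0)$, may exceed one.

**Theorem 7.** *For every query with $\|f\|\le R\alpha$ and every admissible $\delta_1$, there is a mechanism with error $2\alpha$ that is $(K\epsilon^*(\delta),\delta^2)$-DP for all $\delta\in[0,\delta_1]$, where*
$$K=C\big(\sqrt k\,\ln^2(2k)+\ln\ln R\big).$$
*In particular, it is $K$-competitive, and it satisfies $(2K\epsilon^*(\delta),\delta)$-privacy at risk for all such $\delta$.*

The mechanism first locates the answer roughly and then shrinks the region that contains it.

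### 3.1 Locating the Answer

An error proportional to the dimension can be reached at a logarithmic price. The proof is in Appendix A.

**Lemma 8.** *Under the assumptions of Theorem 7, there is a mechanism that is $(C\ln b\cdot\epsilon^*(\delta),\ \delta^2/2)$-DP for all $\delta\in[0,\delta_1]$. For every $x\in\mathcal D_0$, its output is within $1000k\alpha$ of $f(x)$ with probability at least $19/20$.*

### 3.2 Releasing the Mean of a Mechanism

Let $x\mapsto P_x$ be an $(\epsilon,\delta)$-DP mechanism with outputs in the unit ball of $\mathbb R^k$, and let $\mu_x$ be the mean of $P_x$. For $0<\eta\le1$, an *$\eta$-release* is a mechanism whose output $y$ satisfies
$$\mathbb P[\|y-\mu_x\|>1/10]\le100\eta\qquad\text{for every }x\in\mathcal D.$$
We give two releases, with proofs in Appendix B. Each has guarantees at risks below $\delta$, where $P$ itself may have none.

**Lemma 9 [Covariance Release.]** *If $\epsilon\le1$ and $\delta\le\epsilon/k$, there is an $\eta$-release that is both $(C\epsilon k/\eta)$-DP and $\big(C\epsilon(\sqrt k+u)/\eta,\ e^{-u}\big)$-DP for every $u\ge1$.*

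Spherical Gaussian noise would give a level of order $\epsilon\sqrt{ku}$, which is too large for Theorem 7. We use noise with covariance proportional to $\mathrm{Cov}(P_x)+k^{-1/2}I$. The mean can move far only in directions of large variance, and there the noise is large. The shape of the noise also leaks information, but at most $\sqrt k$ eigenvalues exceed $k^{-1/2}$.

**Lemma 10 [Pure Release.]** *If $\delta\le\epsilon e^{-\ell}$ for some $\ell\ge2$, there is an $\eta$-release that is $\big(C\epsilon(1+k/\ell)/\eta\big)$-DP.*

The shape of the frontier decides which release to use. If the frontier is low at some very small risk, Lemma 10 gives a good pure mechanism. Otherwise the frontier rises fast enough to pay for Lemma 9.

### 3.3 Proof of Theorem 7

Rescale so that $\alpha=1$, and put $u_1=\ln(1/\delta_1)\ge8\ln b>6$. Let $T=\lceil7+\ln k\rceil$ and $\eta=1/(2000T)$. We use a reference mechanism $\mathcal M$ with error $1$, which we choose below.

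**Construction.** Let $c_0$ be the output of Lemma 8, and let $\rho_0=1000k$. For $t=0,\dots,T-1$, let $P_x$ be the law of the projection of $(\mathcal M(x)-c_t)/\rho_t$ onto the unit ball. For fixed $c_t$, this is a post-processing of $\mathcal M$. Draw $y_t$ from an $\eta$-release for it, and set
$$c_{t+1}=c_t+\rho_ty_t,\qquad\rho_{t+1}=1+0.3\rho_t.$$
The output is $c_T$.

**Error.** Let $x\in\mathcal D_0$ and suppose that $\|f(x)-c_t\|\le\rho_t$. The projection is $1$-Lipschitz and fixes $z=(f(x)-c_t)/\rho_t$. A draw from $P_x$ is therefore within $1/\rho_t$ of $z$ with probability at least $9/10$, and it is always within $2$. Hence $\|\mu_x-z\|\le1/\rho_t+0.2$.

If the release succeeds, then $\|f(x)-c_{t+1}\|\le\rho_{t+1}$. Moreover, $\rho_T\le10/7+0.3^T\rho_0\le2$. The total failure probability is at most $1/20+100\eta T=1/10$.

**Privacy.** We show that the $T$ releases together are $(CT^2\sqrt k\,\epsilon^*(\delta),\ \delta^2/2)$-DP for every $\delta\in[0,\delta_1]$.

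*Case 1: some $u\ge u_1$ satisfies $\sqrt k\,\epsilon^*(e^{-u})<\epsilon_1\min\{u,k\}$.* Choose $\mathcal M$ to be $(\epsilon,e^{-u})$-DP with $\epsilon=2\epsilon^*(e^{-u})$. Admissibility gives $e^{-u/2}\le\epsilon_1\le\epsilon$, so Lemma 10 applies with $\ell=u/2$. Each release is purely private with level at most
$$\frac{C\epsilon k}{\eta\min\{u,k\}}\le CT\sqrt k\,\epsilon_1.$$
The claim follows because $\epsilon_1\le\epsilon^*(\delta)$.

*Case 2: $\epsilon_1\min\{u,k\}\le\sqrt k\,\epsilon^*(e^{-u})$ for all $u\ge u_1$.* Choose $\mathcal M$ to be $(\epsilon,\delta_1)$-DP with $\epsilon=\min\{2\epsilon_1,1\}$. Admissibility gives $\delta_1\le\epsilon/k$, so Lemma 9 applies.

Let $\delta=e^{-u}$ with $u_1\le u\le k$. We use the lemma with $3u$ in place of $u$. The total level is at most
$$CT^2\epsilon_1(\sqrt k+u)\le CT^2\sqrt k\,\epsilon^*(\delta).$$
The total additive term is $T\delta^3\le\delta^2/2$, since $2T\le b^8\le1/\delta$.

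If $u>k$ or $\delta=0$, we use the pure guarantee. The total level is $CT^2\epsilon_1k$. The hypothesis of this case and monotonicity give $\epsilon_1k\le\sqrt k\,\epsilon^*(\delta)$, which proves the claim.

Composition with Lemma 8 gives the first statement of the theorem. The statement about privacy at risk follows from Lemma 3, since $4\delta^2/\epsilon_1\le\delta$. ∎

### 3.4 Estimation under Implicit Randomness

The shrinking step also applies when accuracy is required only on average over the data.

**Corollary 11.** *Consider a family of data-generation distributions $\mathcal G$ with parameters $\theta(\mathcal G)\in\mathbb R^k$ of norm at most $R\alpha$. Define the frontier by the mechanisms that, under every $\mathcal G$, are within $\alpha$ of $\theta(\mathcal G)$ with probability at least $199/200$. For every admissible $\delta_1$, some $(C\sqrt k\ln^2R)$-competitive mechanism is, under every $\mathcal G$, within $2\alpha$ of $\theta(\mathcal G)$ with probability at least $9/10$.*

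*Proof.* Run the construction with $c_0=0$, $\rho_0=R$ and $T=\lceil1+\ln R\rceil$. The privacy analysis of the releases is unchanged. By Markov's inequality, with probability at least $19/20$ over $x\sim\mathcal G$, the reference mechanism puts mass at least $9/10$ within $\alpha$ of $\theta(\mathcal G)$. For such $x$, the error analysis applies with $\theta(\mathcal G)$ in place of $f(x)$. ∎

## 4 Conflicts between Risk Levels

In this section, we show that neither term in Theorem 7 can be removed, even if the error may grow by any constant factor $A$. Both examples use the following instance of propose-test-release (Dwork and Lei, 2009).

**Lemma 12.** *Let $m\ge8$ and $u\ge1$. There is an $(8u/m,\,e^{-u})$-DP mechanism on $m$ records that outputs their common value with probability at least $9/10$ whenever they are all equal.*

*Proof.* Put $\epsilon=8u/m$. Add $\mathrm{Lap}(1/\epsilon)$ noise to the largest multiplicity. If the result is at least $3m/4$, output the most frequent value, with ties broken by a fixed rule. Otherwise output $0$. On equal records, the failure probability is $e^{-2u}/2$.

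If two neighbours have the same most frequent value, the guarantee of the Laplace mechanism applies. Otherwise both largest multiplicities are at most $m/2+1$. Each dataset then passes the test with probability at most $e^{-\epsilon(m/4-1)}/2\le e^{-u}/2$. ∎

### 4.1 The Case of High Dimension

A dataset consists of $n$ noisy records and $m$ exact records, all in $\mathbb R^k$. Under the distribution $\mathcal G_\theta$, the noisy records $x_1,\dots,x_n$ are independent draws from $\mathcal N(\theta,I)$, and the exact records equal $\theta$.

Fix $A\ge1$ and set
$$\alpha=10,\qquad R_0=200A,\qquad\lambda=\lceil4\ln(3R_0)\rceil+10,\qquad n=\lambda k.$$
A dataset belongs to $\mathcal D_0$ if it meets two conditions:

- Its exact records all equal some $\theta$ with $\|\theta\|\le R_0$.
- The matrix $\Xi$ with rows $x_i-\theta$, $i\le n$, satisfies $\|\Xi\|\le3\sqrt n$.

The query returns $\theta$. For $\|\theta\|\le R_0$, the standard bound on Gaussian matrices gives $\mathcal G_\theta(\mathcal D_0)\ge1-e^{-n/2}$ (Davidson and Szarek, 2001).

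**Theorem 13.** *There are $c>0$ and $k_0$, depending only on $A$, such that the following hold for $k\ge k_0$ and $8\le m\le k$.*

1. *$\epsilon^*(0)\le1$, and $\epsilon^*(\delta)\le8\ln(1/\delta)/m$ for $0<\delta\le1/e$.*
2. *Let $\mathcal M$ be $\epsilon_0$-DP with $\epsilon_0\le ck/m$. Suppose that, under every $\mathcal G_\theta$ with $\|\theta\|\le R_0$, it is within $A\alpha$ of $\theta$ with probability at least $7/8$. If $\mathcal M$ is $(\epsilon,\gamma)$-DP, or satisfies $(\epsilon,\gamma)$-privacy at risk under all these $\mathcal G_\theta$, then $\epsilon+\gamma\ge c$.*

The proof is in Appendix C. It splits the correlation of the output with $\theta$ into two parts. One part concerns what the noisy records leave unknown about $\theta$. That information must pass through the $m$ exact records, so the worst-case level limits it. The other part is a correlation with the noise in the individual records, so the level at risk limits it.

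**Corollary 14.** *Take $m=\lceil\sqrt{k\ln k}\rceil$ and $\delta_1=k^{-20}$. For large $k$, the risk $\delta_1$ is admissible. Every mechanism with error $A\alpha$ that is both $K\epsilon^*(0)$-DP and $(K\epsilon^*(\delta_1),\delta_1)$-DP has $K=\Omega_A(\sqrt{k/\ln k})$.*

*Proof.* The first part of Theorem 13 gives $\epsilon_1=O(\sqrt{\ln k/k})$. Equation 2 gives $\epsilon_1\ge1/(n+m)$. Since $b=O_A(k)$, the risk $\delta_1$ is admissible for large $k$.

A mechanism with error $A\alpha$ meets the accuracy hypothesis of the second part for large $k$. Hence either $K>ck/m$ or $K\epsilon_1+\delta_1\ge c$. ∎

### 4.2 The Case of Large Range

The previous conflict involves only two risks. A different conflict accumulates over many risks, already in dimension one. The proof is in Appendix D.

**Theorem 15.** *For every $A\ge1$ and all sufficiently large $R$, there are a scalar query with $|f|\le R\alpha$, defined on a promised set of datasets, and an admissible $\delta_1$ such that every $K$-competitive mechanism with error $A\alpha$ has $K\ge\frac19\ln\ln R$.*

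Thus, for scalar queries and error $2\alpha$, the best general factor is $\Theta(\ln\ln R)$ as $R$ grows.

## 5 Minimising the Compensation Budget

Let $\epsilon_{\mathcal M}(\delta)$ be the least level at which $\mathcal M$ is $(\epsilon,\delta)$-DP. A *cost model* is a map $\Phi$ from curves on $[0,\delta_1]$ to monetary amounts that is monotone in the pointwise order. The budget of $\mathcal M$ is $\Phi(\epsilon_{\mathcal M})$.

Dandekar et al. (2020) average the costs of the two levels of a mechanism. With a cost that is linear in the level, in place of their exponential cost, this average is
$$B=(1-\gamma)\,\epsilon+\gamma\,\epsilon_0\tag{3}$$
for an $\epsilon_0$-DP mechanism that satisfies $(\epsilon,\gamma)$-privacy at risk.

**Corollary 16.**

1. *Let $\mathcal U$ be the mechanism of Theorem 7, which has error $2\alpha$. Then $\Phi(\epsilon_{\mathcal U})\le\Phi(K\epsilon_{\mathcal M})$ for every cost model $\Phi$ and every mechanism $\mathcal M$ with error $\alpha$.*
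2. *In the setting of Corollary 14, let $\gamma=\sqrt{\ln k/k}$. Substituting the separately optimal levels in Equation 3 gives $O(\sqrt{\ln k/k})$. Every mechanism with error $A\alpha$ has $B=\Omega_A(1)$.*

*Proof.* The first claim follows from $\epsilon_{\mathcal U}\le K\epsilon^*\le K\epsilon_{\mathcal M}$.

For the second, Theorem 13 gives a mechanism with $\epsilon_0=1$. Lemma 12 with $\delta=k^{-20}$, followed by Lemma 3, gives another with level $O(\gamma)$ at risk $\gamma$. For any single mechanism with error $A\alpha$, Theorem 13 gives either $\gamma\epsilon_0>c\gamma k/m=\Omega_A(1)$ or $\epsilon\ge c-\gamma$. ∎

## 6 Related Work

**Refinements of differential privacy.** Privacy at risk combines the probabilistic privacy of Machanavajjhala et al. (2008) with the random privacy of Hall et al. (2012). Balle et al. (2018) and Dong et al. (2022) describe a mechanism by a whole curve of guarantees. Kaissis et al. (2024) compare mechanisms whose curves cross. We compare a curve with the lower envelope of the curves of all accurate mechanisms.

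**Optimal mechanisms.** Ghosh et al. (2009) give a counting mechanism that is optimal for many users at a fixed privacy level, and Brenner and Nissim (2010) show the limits of that property. In our question the utility requirement is fixed and the privacy requirement varies. Hardt and Talwar (2010), De (2012) and Steinke and Ullman (2016) bound optimal errors under pure and approximate privacy. Yu et al. (2026) derive both private sample complexities of a concept class from one growth curve. These bounds treat each privacy requirement separately.

**Calibration of mechanisms.** Lemma 8 combines the packing argument of Hardt and Talwar with distance-discounted weights, as in Borgs et al. (2018), Asi and Duchi (2020) and Fitzsimons (2026). Our discount follows the frontier across scales. The shrinking balls follow Biswas et al. (2020). Gaussian noise with a data-dependent covariance is analysed by Brown et al. (2021) and Alabi et al. (2023). We apply it to the output distribution of an arbitrary mechanism.

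Lin et al. (2025) obtain pure privacy by randomised post-processing when $\delta$ is exponentially small in the dimension. Lemma 10 allows larger $\delta$ by averaging several runs. Its randomiser is a Gaussian form of PrivUnit (Bhowmick et al., 2018; Asi et al., 2022).

**Lower bounds.** Appendix C joins group privacy and the fingerprinting method (Bun et al., 2014; Dwork et al., 2015; Cai et al., 2021) in one identity. The intuition is that of Gács and Körner (1973): two correlated sources need not share information that can be extracted from each of them alone.

## 7 Conclusion and Future Works

For bounded Euclidean queries and admissible risks, the price of using a single mechanism is $\widetilde\Theta(\sqrt k)+\Theta(\ln\ln R)$ in the worst case over queries, where $\widetilde\Theta$ hides powers of $\ln k$. The worst-case level and the level at risk are therefore distinct objectives, and the dimension and the range bound how far they can disagree.

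We leave open the logarithmic gap in $k$, and upper bounds for larger risks, for $\epsilon_1\ge1$ and for other norms. Our construction uses the moments of a reference mechanism and distances to $\mathcal D_0$, which may be hard to compute. We also do not know whether a polynomial conflict can occur for linear queries that must be answered on all datasets of a given size.

## Appendix A. Proof of Lemma 8 (Section 3.1)

Let $\alpha=1$. Put
$$J=\lceil\log_2b\rceil\le3\ln b,\qquad u_j=2^{j-1}u_1,\qquad\epsilon_j=\epsilon^*(e^{-u_j})\qquad(1\le j\le J).$$
The levels $\epsilon_j$ are non-decreasing. They are finite, because randomised response on a finite net attains error $1$. We also have $u_J\ge b$.

**Packing.** For $X\subseteq\mathcal D_0$, let $N(X)$ be the largest number of points of $f(X)$ at pairwise distances greater than $2$. Comparing volumes gives $N(\mathcal D_0)\le(R+1)^k\le e^b$.

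Suppose that all of $X$ lies within distance $r$ of some $x\in\mathcal D$. We claim that
$$\epsilon_jr<u_j/2\quad\Longrightarrow\quad N(X)\le2e^{\epsilon_jr}.\tag{4}$$
Take $\epsilon>\epsilon_j$ with $\epsilon r\le u_j/2$, and an $(\epsilon,e^{-u_j})$-DP mechanism $\mathcal M$ with error $1$. Admissibility gives $e^{-u_j/2}\le0.4\epsilon$. By Equation 1, $\mathcal M(x)$ gives the unit ball around each point of $f(X)$ a mass of at least
$$0.9e^{-\epsilon r}-e^{-u_j}/\epsilon\ \ge\ e^{-\epsilon r}/2.$$
The balls around a packing are disjoint. Letting $\epsilon$ decrease to $\epsilon_j$ proves the claim.

Normalise Lebesgue measure so that $\int e^{-\|y\|}dy=1$. A maximal packing covers $f(X)$ at radius $2$, so
$$\int\sup_{z\in X}e^{-\|y-f(z)\|}\,dy\ \le\ e^2N(X).\tag{5}$$

**The discount.** Define
$$r_j=\max_{i\le j}\frac{u_i}{2\epsilon_i},\qquad\ell_j=\lfloor r_j/J\rfloor,\qquad a_j=\ell_1+\dots+\ell_j.$$
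Since $r_j\ge u_1/2\ge J$, we have $\ell_j\ge r_j/(2J)$. We also have $a_j\le r_j$.

Let $\varphi$ interpolate linearly between $\varphi(0)=0$ and the values $\varphi(a_j)=20u_j$, and let it be constant after $a_J$. Its slope on the $j$-th piece is at most $20u_j/\ell_j\le80J\epsilon_j$. Hence $\varphi$ is $s_j$-Lipschitz on $[0,a_j]$, where $s_j=80J\epsilon_j$, and it is $s_J$-Lipschitz everywhere. Its slope on the first piece is $20u_1/\ell_1\ge40\epsilon_1$.

**The mechanism.** Let $W_x$ be the measure with density
$$w(x,y)=\sup_{z\in\mathcal D_0}\exp\big(-\varphi(d(x,z))-\|y-f(z)\|\big)$$
together with an atom of mass $1/100$ at the origin. The density is continuous in $y$, and it is integrable by Equation 5. The mechanism samples from $W_x/Z_x$, where $Z_x\ge1/100$ is the total mass.

We first bound the contribution of distant datasets. For $i<J$, the datasets $z$ with $a_i\le d(x,z)<a_{i+1}$ have packing number at most $2e^{u_{i+1}/2}=2e^{u_i}$. This follows from Equation 4 at the index that attains $r_{i+1}$. The datasets with $d(x,z)\ge a_J$ have packing number at most $e^b\le e^{u_J}$. By Equation 5, the supremum restricted to $d(x,z)\ge a_j$ has integral at most
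$$\sum_{i\ge j}2e^2e^{-19u_i}\ \le\ t_j\triangleq e^{-18u_j}.\tag{6}$$

**Privacy.** Let $x\sim x'$. If $d(x,z)<a_j$, then $\varphi(d(x',z))\le\varphi(d(x,z))+s_j$. With Equation 6, this gives
$$W_x(E)\le e^{s_j}W_{x'}(E)+t_j\quad\text{for every event }E.$$
Exchanging $x$ and $x'$, and using $100t_j\le\delta_1\le s_j$, we get
$$Z_{x'}\le(e^{s_j}+100t_j)Z_x\le e^{2s_j}Z_x.$$
The mechanism is therefore $(3s_j,100t_j)$-DP. It is also $2s_J$-DP, since $\varphi$ is $s_J$-Lipschitz everywhere.

If $e^{-2u_j}<\delta\le e^{-u_j}$ for some $j<J$, then $\epsilon_j\le\epsilon^*(\delta)$ and $100t_j\le\delta^2/2$. If $\delta\le e^{-u_J}$, then $\epsilon_J\le\epsilon^*(\delta)$ and we use the pure guarantee. In both cases the mechanism is $(240J\epsilon^*(\delta),\delta^2/2)$-DP.

**Error.** Let $x\in\mathcal D_0$. The term $z=x$ gives $Z_x\ge1$. We bound the mass at distance more than $1000k$ from $f(x)$ by splitting the supremum.

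- If $\epsilon_1d(x,z)<1$, Equation 2 gives $\|f(z)-f(x)\|\le2$. These terms are at most $e^2e^{-\|y-f(x)\|}$. The density $e^{-\|y\|}$ has mean norm $k$, so they contribute at most $e^2/1000$ by Markov's inequality.
- For $i\ge1$, consider the datasets with $i\le\epsilon_1d(x,z)<i+1$ and $d(x,z)<a_1$. They have $\varphi\ge40i$, and their packing number is at most $2e^{i+1}$. Summed over $i$, they contribute less than $1/1000$.
- The datasets with $d(x,z)\ge a_1$ contribute at most $t_1<1/1000$.

Together with the atom, the total is less than $1/20$. ∎

## Appendix B. Proofs of Lemmas 9 and 10 (Section 3.2)

### B.1 The Covariance Release

Let $S_x$ be the covariance of $P_x$, so that $\operatorname{tr}S_x\le1$. Put
$$H_x=S_x+k^{-1/2}I,\qquad\Sigma_x=\frac{\eta}{2\sqrt k}H_x.$$
The release draws $y$ from $\mathcal N(\mu_x,\Sigma_x)$ conditioned on $\|y\|\le3$.

Since $\operatorname{tr}\Sigma_x\le\eta$, the conditioning event has probability at least $3/4$. Before conditioning, $\mathbb P[\|y-\mu_x\|>1/10]\le100\eta$, and conditioning only decreases this probability. This is therefore an $\eta$-release.

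Fix two neighbours. We write $P,\mu,S,H,\Sigma$ for one of them and use primes for the other.

**The means.** Clip the density of $P'$ to lie between $e^{-\epsilon}$ and $e^\epsilon$ times that of $P$. This writes $P'-P=hP+\nu$, where $|h|\le2\epsilon$ and the signed measure $\nu$ has total absolute mass at most $2\delta$. For every vector $a$,
$$|\langle a,\mu'-\mu\rangle|=\Big|\int\langle a,z-\mu\rangle\,(h\,dP+d\nu)\Big|\le2\epsilon\sqrt{a^\top Sa}+4\delta\|a\|\le6\epsilon\sqrt{a^\top Ha}.$$
Hence $v=\Sigma^{-1/2}(\mu'-\mu)$ satisfies
$$\|v\|^2\le72\,\epsilon^2\sqrt k/\eta.\tag{7}$$

**The covariances.** For a unit vector $a$, the function $\langle a,z-\mu\rangle^2$ takes values in $[0,4]$. Thus
$$a^\top S'a\le\mathbb E_{P'}\langle a,z-\mu\rangle^2\le e^\epsilon a^\top Sa+4\delta.$$
With the symmetric inequality, this gives $\pm(S'-S)\preceq2\epsilon S+4\delta I$. Define
$$\Delta=H^{-1/2}(S'-S)H^{-1/2},\qquad\Gamma=H^{-1/2}(2\epsilon S+4\delta I)H^{-1/2}.$$
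Then $-\Gamma\preceq\Delta\preceq\Gamma$. It follows that $\|\Delta\|\le\|\Gamma\|$. It also follows that $\|\Delta\|_F\le\|\Gamma\|_F$, because $\operatorname{tr}\big((\Gamma-\Delta)(\Gamma+\Delta)\big)\ge0$.

The eigenvalues $\sigma_i$ of $S$ satisfy
$$\sum_i\Big(\frac{\sigma_i}{\sigma_i+k^{-1/2}}\Big)^2\le\sqrt k\sum_i\sigma_i\le\sqrt k.$$
Using $\delta\le\epsilon/k$, we obtain
$$\|\Delta\|\le2\epsilon+4\delta\sqrt k\le6\epsilon,\qquad\|\Delta\|_F\le2\epsilon k^{1/4}+4\delta k\le6\epsilon k^{1/4}.\tag{8}$$
Let $Q=I+\Delta=\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$. By the symmetry between the neighbours, its eigenvalues lie in $[(1+6\epsilon)^{-1},\,1+6\epsilon]$.

**The privacy loss.** Write $\Sigma^{-1/2}(y-\mu)=v+Q^{1/2}g$. The vector $g$ is standard Gaussian when $y\sim\mathcal N(\mu',\Sigma')$. The logarithm of the ratio of the primed to the unprimed Gaussian density is
$$L=\tfrac12g^\top\Delta g+\langle Q^{1/2}v,g\rangle+\tfrac12\|v\|^2-\tfrac12\ln\det Q.\tag{9}$$
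The eigenvalues of $Q$ lie in $[1/7,7]$, so $\operatorname{tr}\Delta-\ln\det Q\le C\|\Delta\|_F^2$. Equations 7 and 8 give $\mathbb EL\le C\epsilon^2\sqrt k/\eta$.

For $u\ge1$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$g^\top\Delta g-\operatorname{tr}\Delta\le C\big(\|\Delta\|_F\sqrt u+\|\Delta\|u\big)$$
except with probability $e^{-u}/4$. The linear term in Equation 9 is at most $C\|v\|\sqrt u$ except with the same probability. Now use $\epsilon\le1$ and $k^{1/4}\sqrt u\le\sqrt k+u$. Except with probability $e^{-u}/2$, we have
$$L\le C\epsilon(\sqrt k+u)/\eta.$$

Conditioning multiplies the additive term $e^{-u}/2$ by at most $4/3$. It also adds the logarithm of the ratio of the two normalisers to the level. Both normalisers are at least $3/4$. By Pinsker's inequality, they differ by at most $\sqrt{\mathbb EL/2}\le C\epsilon k^{1/4}/\sqrt\eta$. This proves the guarantee at $e^{-u}$.

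Finally, $\Sigma'\succeq\frac\eta{2k}I$. For $\|y\|\le3$ we therefore have
$$\|g\|^2=(y-\mu')^\top\Sigma'^{-1}(y-\mu')\le32k/\eta.$$
Also $|\ln\det Q|\le6\epsilon k$. Equation 9 then gives $|L|\le C\epsilon k/\eta$ on the whole ball. Conditioning at most doubles this bound, which proves the pure guarantee. ∎

### B.2 The Pure Release

Let $X$ be a standard normal variable, and choose $t$ with $\mathbb P[X\ge t]=e^{-\ell}$. Since $\ell\ge2$, we have $t>1$. The tail is at least the normal density at $t+1$, so $t^2\ge\ell/3$. Put $a=\mathbb E[X\mid X\ge t]\ge t$. Integration by parts gives $\mathbb E[X^2\mid X\ge t]=1+ta\le1+a^2$.

One run proceeds as follows.

1. Draw $z\sim P_x$, and replace it by a random unit vector $z'$ with mean $z$, supported on two antipodal points.
2. With probability $1/2$, draw $g\sim\mathcal N(0,I)$. Otherwise draw $g\sim\mathcal N(0,I)$ conditioned on $\langle g,z'\rangle\ge t$.
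3. Return $V=2g/a$.

Then $\mathbb EV=\mu_x$ and $\mathbb E\|V\|^2\le4(k+a^2)/a^2\le4+12k/\ell$.

Given $z$, the density of $g$ relative to $\mathcal N(0,I)$ takes values in $[1/2,e^\ell]$. Let $h_x(g)$ be its average over $z\sim P_x$. For neighbours $x,x'$ and every $g$,
$$h_x(g)\le e^\epsilon h_{x'}(g)+\delta e^\ell\le(e^\epsilon+2\epsilon)\,h_{x'}(g)\le e^{3\epsilon}h_{x'}(g).$$
One run is therefore $3\epsilon$-DP.

The release averages $\lceil(4+12k/\ell)/\eta\rceil$ independent runs. Its mean squared error is at most $\eta$. Markov's inequality and composition complete the proof. ∎

## Appendix C. Proof of Theorem 13 (Section 4.1)

### C.1 The Two Optima

The bound for $\delta>0$ is Lemma 12 applied to the exact records.

For $\delta=0$, suppose that two datasets of $\mathcal D_0$, with answers $\theta$ and $\theta'$, agree on at least $n/2$ noisy records. Apply $\Xi-\Xi'$ to a unit vector parallel to $\theta-\theta'$. This gives $\sqrt{n/2}\,\|\theta-\theta'\|\le6\sqrt n$, so $\|\theta-\theta'\|<9$.

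Take a $1$-net of the ball of radius $R_0$ with at most $(3R_0)^k$ points. Output a net point $y$ with probability proportional to $e^{-s(x,y)/2}$, where
$$s(x,y)=\min\{d(x,z):z\in\mathcal D_0,\ \|f(z)-y\|\le1\}.$$
The score has sensitivity one, so the mechanism is $1$-DP.

For $x\in\mathcal D_0$, some net point has score zero. Every net point at distance more than $10$ from $f(x)$ has score more than $n/2$. The failure probability is at most $(3R_0)^ke^{-n/4}\le1/10$.

### C.2 The Conflict

Put $a=100A$, so that $R_0=2a$. Draw $\theta\sim\mathcal N(0,a^2I/k)$, and then draw the dataset from $\mathcal G_\theta$. Write the noisy records as $x_i=\theta+\xi_i$. Let $Y$ be the output of $\mathcal M$ projected onto the ball of radius $R_0$. This projection does not increase total variation distances, and it preserves $\epsilon_0$-DP.

**Accuracy forces correlation.** As $k$ grows, $\|\theta\|$ converges to $a$ in $L^2$. With probability at least $7/8-o(1)$, we have $\|Y-\theta\|\le A\alpha=a/10$. We always have $\|Y-\theta\|\le\|\theta\|+2a$. For large $k$, therefore,
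$$\mathbb E\langle\theta,Y\rangle\ge\mathbb E\|\theta\|^2-\mathbb E\big[\|\theta\|\,\|Y-\theta\|\big]\ge a^2\Big(1-\tfrac1{10}-\tfrac38-o(1)\Big)\ge\frac{a^2}2.$$

**Splitting the correlation.** Define
$$\zeta=\frac k{a^2}\,\theta-\sum_{i=1}^n\xi_i.$$
The vectors $\zeta,x_1,\dots,x_n$ are jointly Gaussian, and $\mathrm{Cov}(\zeta,x_i)=I-I=0$. Thus $\zeta$ is independent of the noisy records. Its covariance is $(k/a^2+n)I\preceq2nI$. The previous bound becomes
$$\frac k2\ \le\ \mathbb E\langle\zeta,Y\rangle+\sum_{i=1}^n\mathbb E\langle\xi_i,Y\rangle.\tag{10}$$

**The worst-case level bounds the first term.** Let $Y^\circ$ be the projected output when the exact records are replaced by zeros. It is independent of $\zeta$. Given the data, group privacy bounds the law of $Y$ by $e^{m\epsilon_0}$ times the law of $Y^\circ$. For $s>0$, Jensen's inequality gives
$$e^{s\mathbb E\langle\zeta,Y\rangle}\le\mathbb Ee^{s\langle\zeta,Y\rangle}\le e^{m\epsilon_0}\,\mathbb Ee^{s\langle\zeta,Y^\circ\rangle}\le e^{m\epsilon_0+s^2nR_0^2}.$$
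Optimising over $s$ yields
$$\mathbb E\langle\zeta,Y\rangle\le2R_0\sqrt{nm\epsilon_0}.\tag{11}$$

**The level at risk bounds the second term.** Let $Y_i$ be the projected output when the $i$-th noisy record is redrawn. Given the two datasets, couple $Y_i$ maximally with $Y$. Put $\tau_i=\mathbb P[Y\ne Y_i]$ and $\tau=\frac1n\sum_i\tau_i$.

The noisy records are at least half of all records. Under either privacy hypothesis, Lemma 3 therefore gives
$$\tau\le2(\epsilon+\gamma)+\mathbb P[\|\theta\|>R_0].\tag{12}$$

The variable $Y_i$ is independent of $\xi_i$. Hence $\mathbb E\langle\xi_i,Y_i\rangle=0$ and $\mathbb E\langle\xi_i,Y_i\rangle^2\le R_0^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E\langle\xi_i,Y\rangle=\mathbb E\big[\langle\xi_i,Y-Y_i\rangle\mathbf 1\{Y\ne Y_i\}\big]\le\sqrt{\tau_i}\Big(\sqrt{\mathbb E\langle\xi_i,Y\rangle^2}+R_0\Big).$$
For a standard Gaussian $n\times k$ matrix, $\mathbb E\|\Xi\|^2\le(\sqrt n+\sqrt k)^2+1\le9n$. Therefore
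$$\sum_i\mathbb E\langle\xi_i,Y\rangle^2=\mathbb E\|\Xi Y\|^2\le9nR_0^2.$$
A second application of Cauchy–Schwarz gives
$$\sum_i\mathbb E\langle\xi_i,Y\rangle\le4R_0n\sqrt\tau.\tag{13}$$

**Conclusion.** Substitute Equations 11 and 13 in Equation 10, and use $n=\lambda k$:
$$\frac12\le2R_0\sqrt{\lambda m\epsilon_0/k}+4R_0\lambda\sqrt\tau.$$
Take $c=(32R_0\lambda)^{-2}$. If $\epsilon_0\le ck/m$, the first term is at most $1/4$, so $\tau\ge4c$. For large $k$, we have $\mathbb P[\|\theta\|>R_0]\le2c$. Equation 12 then gives $\epsilon+\gamma\ge c$. ∎

## Appendix D. Proof of Theorem 15 (Section 4.2)

Let $\alpha=1$ and $b=2\ln R$. Set
$$N=\lfloor R/(3A)\rfloor,\qquad\delta_1=b^{-16},\qquad u_1=16\ln b,\qquad n=\lceil9u_1\rceil.$$
A dataset has $n$ records in $\{0,\dots,N\}$. The set $\mathcal D_0$ consists of the constant datasets $(v,\dots,v)$ with $v\ge1$, and the query returns $3Av$.

Lemma 12 gives $\epsilon^*(e^{-u})\le8u/n$ for all $u\ge1$. In particular, $\epsilon_1<1$. For large $R$, Equation 2 gives $\epsilon_1\ge1/n\ge1/b$. Thus $\delta_1$ is admissible.

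Let $\mathcal M$ be $K$-competitive with error $A$. Then it is $(8Ku/n,\,e^{-u})$-DP for every $u\ge u_1$.

The $N$ intervals of radius $A$ around the possible answers are disjoint. One of them, say the one around $3Av$, has probability at most $1/N$ on the all-zero dataset. Start from $(v,\dots,v)$ and replace the records by zeros one at a time. Let $p_r$ be the probability of this interval after $r$ replacements. Then $p_0\ge9/10$ and $p_n\le1/N$.

Put $w_r=u_1+\ln(1/p_r)$. At step $r$, apply the guarantee with $u=w_r$, for which $e^{-u}=\delta_1p_r$. This gives
$$p_{r+1}\ge e^{-8Kw_r/n}(1-\delta_1)\,p_r.$$
By induction, all $p_r$ are positive. Since $2\delta_1\le u_1/n\le w_r/n$, we have
$$w_{r+1}\le w_r\Big(1+\frac{8K}n\Big)+2\delta_1\le w_r\Big(1+\frac{8K+1}n\Big).$$
It follows that $\ln N\le w_n\le(u_1+1)e^{8K+1}$, and hence
$$8K\ge\ln\ln N-\ln(u_1+1)-1=(1-o(1))\ln\ln R.$$
For sufficiently large $R$, this gives $K\ge\frac19\ln\ln R$. ∎
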